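\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\hXi}{\widehat{\mathbf{\Xi}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Rmax}{\overline{\mathcal{R}}}

\title{\Large\bfseries
Exact minimax risks for reduced-rank estimation of a complex normal mean matrix with an unknown covariance matrix%
\thanks{{\it Mathematics Subject Classification.} Primary: 62H12, Secondary: 62C20.
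{\it Key words and phrases.} reduced-rank regression, complex Wishart distribution, Schur polynomials, FKG inequality.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An $m\times p$ complex normal mean matrix of rank at most $r$, $1\le r<\min(m,p)$, is estimated under the invariant quadratic loss. The covariance matrix is completely unknown, and an independent complex Wishart matrix with $n$ degrees of freedom is observed. For $n\ge p+20\min(m,p)$, the minimax risk among all estimators of rank at most $r$ is shown to be exactly
\[
r(m+p-r)+\frac{r(m-r)(p-r)}{n-p+r}.
\]
Under the same condition, the minimax risk among invariant estimators of arbitrary rank is also determined; for $r=p-1$ it is the minimax risk among all estimators. Both values are attained by shrinkage estimators in closed form. The formula for invariant estimators becomes false if $20$ is replaced by a constant smaller than $1+\sqrt2$.
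\end{abstract}

\section{Introduction}

Reduced-rank regression goes back to Anderson~\cite{And}, who derived the maximum likelihood estimator of a coefficient matrix of given rank when the error covariance matrix is unknown. See Stoica and Viberg~\cite{SV} for its use in signal processing, where data are commonly described by the complex normal distribution of Goodman~\cite{Goo}. Matrix shrinkage estimators were introduced by Efron and Morris~\cite{EM}. They were developed for an unknown covariance matrix by Bilodeau and Kariya~\cite{BK}, among others, and for complex data by Konno~\cite{Kon}. These estimators gain most when the mean matrix has low rank, but their minimaxity over the whole parameter space does not say how much can be gained there. The goal of this paper is to find the smallest risk that can be guaranteed under a rank constraint, and estimators which guarantee it.

We work with the model of \cite{Kon},
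\begin{equation}\label{model}
\bZ\sim\mathbb{C}N_{m\times p}(\bXi,\,\bI_m\otimes\bSig),\qquad
\bS\sim\mathbb{C}W_p(\bSig,\,n),
\end{equation}
where $\bZ$ and $\bS$ are independent, $n>p$, and $\bSig$ is an unknown positive definite Hermitian matrix. This is the canonical form of a regression with $m$ regressors, $p$ responses and $n+m$ observations. The risk of an estimator $\hXi$ and its maximum under the rank constraint are
\[
\cR(\hXi,(\bXi,\bSig))=\E\Tr\{\bSig^{-1}(\hXi-\bXi)^*(\hXi-\bXi)\},\qquad
\Rmax(\hXi)=\sup_{{\rm rank}\,\bXi\le r,\ \bSig}\cR(\hXi,(\bXi,\bSig)),
\]
where $1\le r<\min(m,p)$ is given. We call $\hXi$ a {\it reduced-rank estimator} if its values have rank at most $r$. We call it {\it invariant} if
$\hXi(\mathbf{U}\bZ\mathbf{A},\mathbf{A}^*\bS\mathbf{A})=\mathbf{U}\hXi(\bZ,\bS)\mathbf{A}$
for all unitary $\mathbf{U}$ and nonsingular $\mathbf{A}$. The estimators of \cite{Kon} for this model are invariant.

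For real white noise, the minimax risk is known to be of order $r(m+p)$; see Bunea {\it et al.}~\cite{BSW} and Rohde and Tsybakov~\cite{RT}. Donoho and Gavish~\cite{DG} computed the minimax risk within the class of soft thresholding rules, proved the lower bound $r(m+p-r-1)$ for all estimators, and asked about the gap between the two. Gavish and Donoho~\cite{GD} found asymptotically optimal shrinkage rules for fixed rank. We know of no published exact minimax risk for the model (\ref{model}) under a rank constraint.

We prove that, if $n\ge p+20\min(m,p)$, the minimum of $\Rmax$ over all reduced-rank estimators is
\begin{equation}\label{M1}
M_1=r(m+p-r)+\frac{r(m-r)(p-r)}{n-p+r}.
\end{equation}
The first term is the number of free complex parameters in $\bXi$, and the second is due to the unknown covariance matrix. Under the same condition we find the minimum $M_2$ over invariant estimators of arbitrary rank. The minimum over all estimators equals $M_2$ when $r=p-1$. For other ranks we do not determine it, but for $m\ge p$ we show that it differs from $M_1$ by at most $M_1/1500$. A condition on $n$ cannot be avoided: for $r=1$ and large $m=p$, the invariant minimax risk exceeds $M_2$ when $n/p$ tends to a limit in $(1,\,2+\sqrt2)$.

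The upper bounds combine integration by parts in the eigenvalues, as in \cite{Kon}, with a monotonicity property of the conditional density of the small roots of $\bZ\bS^{-1}\bZ^*$ given the $r$ large ones. This property comes from the Schur polynomials in the complex noncentral density. It refines, for complex data, the unconditional bounds of Schott~\cite{Sch}. Conditioning on the largest root was used in a related testing problem by Guggenberger {\it et al.}~\cite{GKM}. The lower bounds come from a limiting regression model of the kind studied by Gleser and Olkin~\cite{GO}.

Section~\ref{prelim} gives the notation and the basic identities. Section~\ref{lower} proves the lower bounds. Section~\ref{upper} constructs the minimax estimators and treats the case of few degrees of freedom. Three computations are placed in the Appendix.

\section{Preliminaries: Notation and basic identities}\label{prelim}

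\subsection{Notation}

Put
\begin{gather*}
\ell=\min(m,p),\quad a=\max(m,p)-r,\quad b=\ell-r,\quad \nu=a-b,\quad s=a+b,\\
k=n-p+r,\quad q=k+r,\quad N=n+m=q+s,\quad N'=N-r=k+s.
\end{gather*}
Let $f_1>\cdots>f_\ell>0$ be the nonzero eigenvalues of $\bZ\bS^{-1}\bZ^*$, with unit eigenvectors $u_1,\ldots,u_\ell$. Set $x_i=f_i/(1+f_i)$, and write $y_j=f_{r+j}$, $1\le j\le b$, for the small roots. For $i\le r$ and $j\le b$, define
\[
X_i=\sum_{j=1}^b\frac{y_j}{f_i-y_j},\qquad A_j=\sum_{i=1}^r\frac1{f_i-y_j}.
\]
The Frobenius norm is $\|\cdot\|$, the Vandermonde product is $\Delta(y)=\prod_{j<l}(y_j-y_l)$, and $\chi_\kappa$ is the Schur polynomial of a partition $\kappa$.

Let $\pi_{a,b,k}$ be the probability density on $\{y_1>\cdots>y_b>0\}$ proportional to
\[
\Delta(y)^2\prod_j y_j^{a-b}(1+y_j)^{-(a+b+k)}.
\]
We abbreviate it to $\pi$ and write $\E_0$ for its expectation. It is the density of the nonzero eigenvalues of $\bD\mathbf{W}^{-1}\bD^*$, where $\bD$ is an $(m-r)\times(p-r)$ standard complex normal matrix independent of $\mathbf{W}\sim\mathbb{C}W_{p-r}(\bI,n)$. With $d=p-r$, the inverse moments of $\mathbf{W}$ are (see, e.g., \cite{CMOS})
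\begin{equation}\label{invmom}
\E\Tr\mathbf{W}^{-1}=\frac dk,\quad
\E\Tr\mathbf{W}^{-2}=\frac{dn}{k(k^2-1)},\quad
\E\Tr\mathbf{W}^{-3}=\frac{dn(d+n)}{k(k^2-1)(k^2-4)},
\end{equation}
the last for $k\ge3$. In particular $\E_0\sum_jy_j=ab/k$. Along with (\ref{M1}) we define
\[
M_2=r(m+p-r)+\E_0\sum_{j=1}^b\frac{rN'y_j}{N+ry_j},\qquad
M_0=M_1-\frac{r^2nab}{k(k^2-1)}.
\]
Note that $M_2<M_1$.

\subsection{The noncentral roots and the risk of invariant estimators}

By James~\cite[Section 8]{Jam}, the density of $f=(f_1,\ldots,f_\ell)$ is a constant, free of the parameters, times
\begin{equation}\label{dens}
L(x)\,\Delta(f)^2\prod_i f_i^{\nu}(1+f_i)^{-N},\qquad
L(x)=e^{-\Tr\mathbf{\Lambda}}\sum_\kappa C_\kappa\,\chi_\kappa(\mathbf{\Lambda})\chi_\kappa(x).
\end{equation}
Here $\mathbf{\Lambda}=\bXi\bSig^{-1}\bXi^*$, and $\chi_\kappa(\mathbf{\Lambda})$ is evaluated at its eigenvalues. The constants $C_\kappa$ are positive and free of the parameters, $C_\emptyset=1$, and $L$ is an entire function. If ${\rm rank}\,\bXi\le r$, only partitions with at most $r$ parts contribute.

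The following form of the risk is in the spirit of Zidek~\cite{Zid}. An integration by parts turns it into the unbiased risk estimate of \cite{Kon}.

\begin{lem}\label{risk}
Every invariant estimator is almost everywhere of the form $\hXi_\psi=\sum_{i=1}^\ell\psi_i(f)u_iu_i^*\bZ$. With $\tau_i=x_i\,\partial\log L/\partial x_i\ge0$, its risk is
\begin{equation}\label{risk1}
\cR=\Tr\mathbf{\Lambda}+\E\sum_{i=1}^\ell\bigl\{|\psi_i|^2x_i(N+\tau_i)-2\tau_i\,{\rm Re}\,\psi_i\bigr\}.
\end{equation}
If $\psi_i=1-c_i/f_i$ is real and $G_i=2c_i+c_i^2$, then
\begin{equation}\label{risk2}
\cR=mp+\E\sum_{i=1}^\ell\Bigl\{G_i\Bigl(\frac{\partial\log L}{\partial f_i}-\frac N{1+f_i}\Bigr)+\frac{Nc_i^2}{f_i}\Bigr\}.
\end{equation}
\end{lem}

\begin{proof}
Each orbit contains a point at which $\bS=\bI$ and $\bZ$ is rectangular diagonal. Invariance under the pairs of diagonal unitary matrices that fix this point forces the estimate to be diagonal there. This gives the form $\hXi_\psi$.

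We may assume $\bSig=\bI$. First let $\bXi=\mathbf 0$, and stack $\bZ$ on $n$ normal rows that generate $\bS$. The polar decomposition of this $N\times p$ matrix shows that we can write
\[
\bZ=\sum_{i=1}^\ell\sqrt{x_i}\,u_i\beta_i,\qquad \bS+\bZ^*\bZ=\mathbf{B}^*\mathbf{B}.
\]
Here $x$, $(u_i)$ and $\mathbf{B}$ are independent, the $u_i$ are columns of a Haar unitary matrix, and the $\beta_i$ are rows of a $p\times p$ matrix $\mathbf{B}$ with density proportional to $|\det\mathbf{B}|^{2(N-p)}e^{-\|\mathbf{B}\|^2}$.

The law for general $\bXi$ is obtained by multiplying by $\exp(2\sum_i{\rm Re}\,\zeta_i-\|\bXi\|^2)$, where $\zeta_i=\sqrt{x_i}\,\beta_i\bXi^*u_i$. The integral of this factor over $(u_i)$ and $\mathbf{B}$ is $L(x)$. Differentiating this integral in $x_i$, rotating the phase of $u_i$, and rescaling $\beta_i$ give, respectively,
\[
\E[{\rm Re}\,\zeta_i\mid x]=\tau_i,\qquad \E[{\rm Im}\,\zeta_i\mid x]=0,\qquad \E[\|\beta_i\|^2\mid x]=N+\tau_i.
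\]
The loss equals $\|\bXi\|^2+\sum_i\{|\psi_i|^2x_i\|\beta_i\|^2-2{\rm Re}(\psi_i\zeta_i)\}$, which proves (\ref{risk1}). To get (\ref{risk2}), subtract (\ref{risk1}) for $\psi\equiv1$, whose risk is $mp$, and use $\tau_i=f_i(1+f_i)\,\partial\log L/\partial f_i$.
\end{proof}

\subsection{The small roots given the large roots}

\begin{lem}\label{mono}
Assume that ${\rm rank}\,\bXi\le r$. The conditional density of $y$ given $f_1,\ldots,f_r$ is proportional to
\begin{equation}\label{cond}
\pi(y)\,\Phi(y)\prod_{i\le r}\prod_{j\le b}(f_i-y_j),\qquad y_1<f_r,
\end{equation}
where $\Phi=L(x)\prod_{i\le r<l}(x_i-x_l)$ is nonincreasing in each $y_j$. That is,
\begin{equation}\label{e}
e_j:=-\frac{\partial\log\Phi}{\partial y_j}=\frac r{1+y_j}+A_j-\frac{\partial\log L}{\partial y_j}\ \ge\ 0.
\end{equation}
\end{lem}

\begin{proof}
Formula (\ref{cond}) follows from (\ref{dens}), since $x_i-x_{r+j}=(f_i-y_j)/\{(1+f_i)(1+y_j)\}$. It remains to show that $\chi_\kappa(x)\prod_{i\le r}(x_i-x_l)$ is nonincreasing in $x_l$ when $l>r$ and $\kappa$ has at most $r$ parts.

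By the branching rule, $\chi_\kappa(x)$ is a combination of the polynomials $\chi_\lambda(x_1,\ldots,x_r,x_l)$, $\lambda\subset\kappa$, with nonnegative coefficients that do not involve $x_l$. So it suffices to treat $r+1$ variables and a partition $\lambda$ with at most $r$ parts. Put $n_j=\lambda_j+r+1-j$, so that $n_{r+1}=0$. Subtracting consecutive rows in the determinant $\det(x_i^{n_j})_{i,j\le r+1}$, we obtain
\begin{align*}
\Delta(x_1,\ldots,x_{r+1})\,\chi_\lambda(x_1,\ldots,x_{r+1})
&=\det\bigl(x_i^{n_j}-x_{i+1}^{n_j}\bigr)_{i,j\le r}\\
&=n_1\cdots n_r\int_{x_2}^{x_1}\!\!\cdots\!\int_{x_{r+1}}^{x_r}\Delta(t)\chi_\lambda(t)\,dt_r\cdots dt_1 .
\end{align*}
The integrand is nonnegative, and the domain shrinks as $x_{r+1}$ increases.
\end{proof}

The density $\pi_{a,b,k}$ is a product of functions of one variable and of the factors $(y_j-y_l)_+^2$. It is therefore multivariate totally positive of order two; compare Dykstra and Hewett~\cite{DH}. We use the FKG inequality for such densities (Karlin and Rinott~\cite{KR}) in the following form: {\it if the density is multiplied by a nonnegative, coordinatewise nonincreasing function and renormalized, then the mean of a nondecreasing function does not increase.} By Lemma~\ref{mono},
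\begin{equation}\label{dom}
\E\phi(y)\le\E_0\phi(y)\qquad\text{for nondecreasing $\phi$, if ${\rm rank}\,\bXi\le r$.}
\end{equation}

For a vector field $\Theta=(\Theta_1,\ldots,\Theta_b)$, put
\[
\cD\Theta=\frac1\pi\sum_j\frac{\partial(\pi\Theta_j)}{\partial y_j}
=\sum_j\frac{\partial\Theta_j}{\partial y_j}+2\sum_{j<l}\frac{\Theta_j-\Theta_l}{y_j-y_l}
+\sum_j\Theta_j\Bigl(\frac\nu{y_j}-\frac{N'}{1+y_j}\Bigr).
\]
Integration by parts in (\ref{cond}) gives
\begin{equation}\label{ibpy}
\E\,\cD\Theta=\E\sum_j\Theta_j(A_j+e_j).
\end{equation}
Since $\nu+2f_i\sum_j(f_i-y_j)^{-1}=s+2X_i$, integration by parts in the large roots gives
\begin{multline}\label{ibpf}
\E\sum_{i\le r}G_i\Bigl(\frac{\partial\log L}{\partial f_i}-\frac N{1+f_i}\Bigr)\\
=-\E\Bigl[\sum_{i\le r}\frac{\partial G_i}{\partial f_i}+2\sum_{i<l\le r}\frac{G_i-G_l}{f_i-f_l}+\sum_{i\le r}\frac{G_i(s+2X_i)}{f_i}\Bigr].
\end{multline}

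We apply these identities only for $n\ge p+3$. The field $\Theta_j$ will be one of $y_j$, $y_j(1+y_j)$, $N'y_j/(N+ry_j)$ and $y_jA_j$, and $G_i$ will be $f_i$ or an affine function of $X_i$. In these cases $\Delta(f)^2$ cancels every singular factor and leaves no flux through the faces where two roots meet. There is no flux through $y_b=0$, because $\Theta_b$ vanishes there. Finally, $L$ and its derivatives are bounded on $[0,1]^\ell$, and the rest of the density is $O(\prod_i(1+f_i)^{p-n-2})$. So all terms are integrable and there is no flux at infinity.

\section{Lower bounds for the maximum risk}\label{lower}

\begin{pro}\label{lb}
Let $n>p$.
\par\noindent{\rm (i)} Every reduced-rank estimator satisfies $\Rmax\ge M_1$.
\par\noindent{\rm (ii)} Every invariant estimator satisfies $\Rmax\ge M_2$. If $r=p-1$, so does every estimator.
\par\noindent{\rm (iii)} Every estimator satisfies $\Rmax\ge M_0$.
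\end{pro}

\begin{proof}
Let $M=\Rmax(\hXi)<\infty$. Partition all matrices after the first $r$ rows and columns. Let $\bJ$ be the $m\times p$ matrix with $\bJ_{11}=\bI_r$ and zeros elsewhere, and let $P$ be the law of the data at $(\mathbf 0,\bI)$.

{\it A limiting model.} Let $\mathcal K$ be the set of estimators whose risk is at most $M$ at every $(\bGam,\bSig)$ with $\bGam_{22}=\mathbf 0$. This set is convex and bounded in $L^2(P)$, and it is closed by Fatou's lemma. Hence it is weakly compact. The estimators
\[
\delta^\sigma(\bZ,\bS)=\hXi(\bZ+\sigma\bJ,\bS)-\sigma\bJ
\]
are bounded in $L^2(P)$. Let $\delta$ be a weak limit along a sequence $\sigma\to\infty$.

Given $\bGam$ with $\bGam_{22}=\mathbf 0$, form $\bGam^\sigma$ by replacing this block with $\bGam_{21}(\sigma\bI+\bGam_{11})^{-1}\bGam_{12}$. Then $\sigma\bJ+\bGam^\sigma$ has rank $r$, so $\delta^\sigma$ has risk at most $M$ at $(\bGam^\sigma,\bSig)$. On each compact subset of the sample space, the densities at $(\bGam^\sigma,\bSig)$ converge uniformly to the density at $(\bGam,\bSig)$. Weak lower semicontinuity on these subsets shows that $\delta\in\mathcal K$.

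If $\hXi$ is a reduced-rank estimator, then $\delta^\sigma_{22}=\delta^\sigma_{21}(\sigma\bI+\delta^\sigma_{11})^{-1}\delta^\sigma_{12}$ whenever the inverse exists. Thus $\delta_{22}^\sigma\to\mathbf 0$ in probability, and $\delta_{22}=\mathbf 0$.

{\it Equivariance.} The limiting model is invariant under the group $\mathcal G$ of maps
\[
(\bZ,\bS)\mapsto(\bZ\mathbf{H}+\bGam,\ \mathbf{H}^*\bS\mathbf{H}),\qquad
\bGam_{22}=\mathbf 0,\qquad
\mathbf{H}=\begin{pmatrix}\bI&\mathbf 0\\ \mathbf{H}_{21}&\mathbf{H}_{22}\end{pmatrix}\ \text{nonsingular}.
\]
This group acts on $\mathcal K$ by weakly continuous affine maps, and it preserves the condition $\delta_{22}=\mathbf 0$. The subgroup $\mathcal G_0$ with $\mathbf{H}_{22}=\bI$ is solvable, and so is $\mathcal G$ if $r=p-1$. As in the Hunt--Stein argument, apply the Markov--Kakutani theorem along the derived series. We may then take $\delta\in\mathcal K$ to be $\mathcal G_0$-equivariant, retaining $\delta_{22}=\mathbf 0$ in case (i). If $r=p-1$, we may take it to be $\mathcal G$-equivariant.

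If $\hXi$ is invariant, the weak limit is already $\mathcal G$-equivariant. Indeed, $\bJ\mathbf{H}=\bJ$, so each $\delta^\sigma$ is equivariant under $\mathbf{H}$. It is also equivariant under $(\bZ,\bS)\mapsto(\mathbf{U}_\sigma(\bZ+\sigma\bJ)\mathbf{A}_\sigma-\sigma\bJ,\ \mathbf{A}_\sigma^*\bS\mathbf{A}_\sigma)$, where
\[
\mathbf{U}_\sigma=\exp\left\{\frac1\sigma\begin{pmatrix}\mathbf 0&-\bGam_{21}^*\\ \bGam_{21}&\mathbf 0\end{pmatrix}\right\},\qquad
\mathbf{A}_\sigma=\bI+\frac1\sigma\begin{pmatrix}\bGam_{11}&\bGam_{12}\\ \mathbf 0&\mathbf 0\end{pmatrix}.
\]
These maps converge to the translation by $\bGam$. Equivariance passes to the limit on testing against continuous functions with compact support. In each case equivariance holds almost everywhere for each group element, and Fubini's theorem provides a strictly equivariant version.

{\it The risk at $(\mathbf 0,\bI)$.} Put $\bD=\bZ_{22}$, $\mathbf{B}=\bS_{22}^{-1}\bS_{21}$ and $\bS_{11\cdot2}=\bS_{11}-\bS_{12}\mathbf{B}$. Equivariance under translations gives $\delta=\bZ-\bC(\bD,\bS)$. Let $\bC_1,\bC_2$ be the column blocks of $\bC$. Equivariance under $\mathbf{H}_{21}$ shows that $\bC_2$ and $\bC_1-\bC_2\mathbf{B}$ depend only on $(\bD,\bS_{22},\bS_{11\cdot2})$.

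Under $P$ and given these three matrices, the $r$ columns of $\mathbf{B}$ are $\mathbb{C}N(\mathbf 0,\bS_{22}^{-1})$. The $r(m+p-r)$ entries of $\bZ$ outside $\bD$ are independent of $(\bD,\bS)$. Therefore
\begin{equation}\label{key}
M\ge r(m+p-r)+\E\bigl[\|\bD-\bC_{22}\|^2+r\Tr(\bC_{22}\bS_{22}^{-1}\bC_{22}^*)\bigr].
\end{equation}

In case (i), $\bC_{22}=\bD$, and the right side is $M_1$. In general, minimizing over $\bC_{22}$ bounds the expectation below by
\[
r(m-r)\,\E\Tr(\bS_{22}+r\bI)^{-1}\ge r(m-r)\,\E\Tr(\bS_{22}^{-1}-r\bS_{22}^{-2}).
\]
With (\ref{invmom}), this gives (iii).

In case (ii), put $\bT=\bS_{22}+\bD^*\bD$ and $\bY=\bD\bT^{-1/2}$. Equivariance under $\mathbf{H}_{22}$ gives $\bC_{22}=\mathbf{Q}\bT^{1/2}$, where $\mathbf{Q}$ is a function of $(\bY,\bS_{11\cdot2})$. This pair is independent of $\bT$, and $\E\bT=N'\bI$. So the expectation in (\ref{key}) equals
\[
\E\bigl[N'\|\bY-\mathbf{Q}\|^2+r\Tr\{\mathbf{Q}(\bI-\bY^*\bY)^{-1}\mathbf{Q}^*\}\bigr]
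\ge rN'\,\E\Tr\bigl[\bY\{r\bI+N'(\bI-\bY^*\bY)\}^{-1}\bY^*\bigr].
\]
The nonzero eigenvalues of $\bY^*\bY$ are $y_j/(1+y_j)$ with $y\sim\pi$. Hence the last expression is $M_2-r(m+p-r)$.
\end{proof}

\section{Minimax estimators}\label{upper}

\subsection{A risk bound for a class of invariant estimators}

For constants $c,\mu>0$, define
\begin{equation}\label{psi}
\psi_i=1-\frac{\sqrt{(1+c)^2+\mu X_i}-1}{f_i},\qquad i=1,\ldots,r,
\end{equation}
and
\begin{equation}\label{est}
\hXi^{(1)}=\sum_{i\le r}\psi_iu_iu_i^*\bZ,\qquad
\hXi^{(2)}=\hXi^{(1)}+\sum_{i=r+1}^\ell\frac{r(1+f_i)}{N+rf_i}\,u_iu_i^*\bZ.
\end{equation}
Both estimators are invariant, and $\hXi^{(1)}$ is a reduced-rank estimator. Taking $\psi_i=1$ in $\hXi^{(1)}$ would give the maximum likelihood estimator. Sums of the form $X_i$ also appear in the degrees of freedom of reduced-rank least squares; see Mukherjee {\it et al.}~\cite{MCWZ}.

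\begin{pro}\label{ub}
Assume that $n\ge p+3$, and let $\bar y$ be the mean of $y_1$ under $\pi_{a+1,b,k-1}$. Suppose that
\par\noindent{\rm (i)} $\mu N'\ge(3+\bar y)(1+\bar y)$;
\par\noindent{\rm (ii)} $\mu ab\le2sc-qc^2$;
\par\noindent{\rm (iii)} $\mu N\le2(1+c)(2+c)$.
\par\noindent Then $\Rmax(\hXi^{(1)})\le M_1$ and $\Rmax(\hXi^{(2)})\le M_2$.
\end{pro}

\begin{proof}
Let ${\rm rank}\,\bXi\le r$. Write (\ref{risk2}) as $\cR=mp+R_++R_-$, where $R_+$ collects the terms with $i\le r$.

{\it The small roots.} For these roots $c_{r+j}=\gamma_j$, where $\gamma_j=y_j$ for $\hXi^{(1)}$ and $\gamma_j=N'y_j/(N+ry_j)$ for $\hXi^{(2)}$. By (\ref{e}),
\[
R_-=\E\sum_j\Bigl\{\frac{(N+ry_j)\gamma_j^2}{y_j(1+y_j)}-\frac{2N'\gamma_j}{1+y_j}+(2\gamma_j+\gamma_j^2)(A_j-e_j)\Bigr\}.
\]
The first two terms, summed over $j$, equal $\cD\gamma+\phi(y)$, where
\begin{align*}
\phi(y)&=r\sum_jy_j-ab&&\text{for }\hXi^{(1)},\\
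\phi(y)&=-NN'\Bigl(\sum_j\frac1{N+ry_j}\Bigr)^2-\nu N'\sum_j\frac1{N+ry_j}&&\text{for }\hXi^{(2)}.
\end{align*}
Indeed, for $\hXi^{(1)}$ the sum is $\sum_j(ry_j-N'x_{r+j})$, while $\cD\gamma=ab-N'\sum_jx_{r+j}$. For $\hXi^{(2)}$ the sum is
\[
-N'\sum_j\frac{\gamma_j}{1+y_j}=\sum_j\Bigl(\frac{rN'y_j}{N+ry_j}-N'x_{r+j}\Bigr),
\]
and the divided differences of $\gamma$ are $NN'/\{(N+ry_j)(N+ry_l)\}$.

In both cases $\phi$ is nondecreasing and $\E_0\cD\gamma=0$. In particular $N'\E_0\sum_jx_{r+j}=ab$, so that $mp+\E_0\phi=M_\alpha$ for $\hXi^{(\alpha)}$, $\alpha=1,2$. By (\ref{ibpy}),
\[
R_-=\E\phi(y)+\E\sum_j(3\gamma_j+\gamma_j^2)A_j-\E\sum_j(\gamma_j+\gamma_j^2)e_j.
\]
Using (\ref{dom}), $e_j\ge0$ and $0\le\gamma_j\le y_j$, we obtain
\begin{equation}\label{small}
mp+R_-\le M_\alpha+\E\sum_j(3+y_j)y_jA_j.
\end{equation}

{\it The large roots.} Here $G_i=2c+c^2+\mu X_i$, and hence
\[
\sum_{i\le r}\frac{\partial G_i}{\partial f_i}+2\sum_{i<l\le r}\frac{G_i-G_l}{f_i-f_l}=-\mu\sum_jy_jA_j^2.
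\]
Since $c_i^2=G_i-2c_i$ and $N-s=q$, identity (\ref{ibpf}) gives
\begin{equation}\label{large}
R_+=\mu\,\E\sum_jy_jA_j^2+\E\sum_{i\le r}\frac{(q-2X_i)G_i-2Nc_i}{f_i}.
\end{equation}

Next apply (\ref{ibpy}) to $\Theta_j=y_jA_j$ and use $e_j\ge0$ again. The divided differences of $y\mapsto y/(f_i-y)$ are $f_i/\{(f_i-y_j)(f_i-y_l)\}$, and $f_i\sum_j(f_i-y_j)^{-1}=b+X_i$. Thus
\begin{equation}\label{square}
\E\sum_jy_jA_j^2\le\E\,\cD\Theta
=\E\sum_{i\le r}\frac{(a+X_i)(b+X_i)}{f_i}-N'\,\E\sum_j\frac{y_jA_j}{1+y_j}.
\end{equation}
Combining (\ref{small})--(\ref{square}), we get
\begin{equation}\label{total}
\cR-M_\alpha\le\E\sum_{i\le r}\frac{Q_i}{f_i}+\sum_{i\le r}\sum_{j\le b}\E\Bigl[\frac{y_j}{f_i-y_j}\,w(y_j)\Bigr],
\end{equation}
where
\[
Q_i=\mu(a+X_i)(b+X_i)+(q-2X_i)G_i-2Nc_i,\qquad w(t)=3+t-\frac{\mu N'}{1+t}.
\]

{\it The signs of the two terms.} Taylor's formula for the square root gives
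\[
c_i\ge c+\frac{\mu X_i}{2(1+c)}-\frac{\mu^2X_i^2}{8(1+c)^3}.
\]
It follows that
\[
Q_i\le(\mu ab+qc^2-2sc)+c\Bigl\{\frac{\mu N}{1+c}-2(2+c)\Bigr\}X_i+\mu\Bigl\{\frac{\mu N}{4(1+c)^3}-1\Bigr\}X_i^2.
\]
The constant term is nonpositive by (ii), and the other two coefficients are nonpositive by (iii).

For the second term, fix $i$ and $j$ and condition on the large roots. Multiplying (\ref{cond}) by $y_j/(f_i-y_j)$ and renormalizing gives a density proportional to
\[
\pi_{a+1,b,k-1}(y)\cdot\Phi(y)\,1\{y_1<f_r\}\prod_{l\ne j}y_l^{-1}\prod_{(i',l)\ne(i,j)}(f_{i'}-y_l).
\]
The singular factor has cancelled, and every factor after the first is nonincreasing. By the FKG inequality, the mean of $y_j$ under this density is at most $\bar y$. As $w$ is concave and increasing, the mean of $w(y_j)$ is at most $w(\bar y)$, which is nonpositive by (i). Hence the right side of (\ref{total}) is nonpositive.
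\end{proof}

\subsection{The exact minimax risks}

\begin{thm}\label{main}
In the model $(\ref{model})$, let $1\le r<\min(m,p)$ and $n\ge p+20\min(m,p)$. Define the estimators $(\ref{est})$ with
\begin{equation}\label{const}
c=\frac{7a+b}{4q},\qquad \mu=\frac{(3+\eta)(1+\eta)}{N'},\qquad \eta=\frac{11(s+1)}{5k}.
\end{equation}
\par\noindent{\rm (i)} $\hXi^{(1)}$ minimizes $\Rmax$ among all reduced-rank estimators, and
\[
\Rmax(\hXi^{(1)})=M_1=r(m+p-r)+\frac{r(m-r)(p-r)}{n-p+r}.
\]
\par\noindent{\rm (ii)} $\hXi^{(2)}$ minimizes $\Rmax$ among all invariant estimators, and $\Rmax(\hXi^{(2)})=M_2$. If $r=p-1$, it minimizes $\Rmax$ among all estimators.
\par\noindent{\rm (iii)} The infimum of $\Rmax$ over all estimators lies in $[M_0,M_2]$. If $m\ge p$, it is at least $(1-1/1500)M_1$.
\end{thm}

\begin{proof}
By Lemma~\ref{check} in the Appendix, the constants (\ref{const}) satisfy the conditions of Proposition~\ref{ub}. Together with Proposition~\ref{lb}, this proves everything except the last assertion. For $m\ge p$ we have $M_1\ge ra$, $rb\le p^2/4$, $k-1\ge20p$ and $n/(k+1)\le21/20$. Hence
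\[
\frac{M_1-M_0}{M_1}\le\frac{rbn}{k(k^2-1)}\le\frac1{1600}\cdot\frac{21}{20}<\frac1{1500}.\qedhere
\]
\end{proof}

\begin{remark}
Since $\tau_i\ge0$ in (\ref{risk1}), replacing the factors (\ref{psi}) by their positive parts does not increase the risk. A known row covariance matrix $\mathbf{K}$, with the loss used in \cite{Kon}, is covered by passing to $\mathbf{K}^{-1/2}\bZ$, which preserves the rank of the mean.
\end{remark}

\begin{remark}
The proof does not carry over to real data. The real counterpart of the argument for Lemma~\ref{mono} would involve zonal polynomials and the factors $(x_i-x_l)^{1/2}$. Already $(x_1+x_2)(x_1-x_2)^{1/2}$ is not monotone in $x_2$.
\end{remark}

\subsection{The case of few degrees of freedom}

The bounds of Proposition~\ref{lb} come from infinitely strong signals. When $n/p$ is small, signals of finite strength are harder for invariant estimators.

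\begin{pro}\label{fail}
Let $r=1$, $m=p\to\infty$ and $n/p\to\rho\in(1,\,2+\sqrt2)$. For all sufficiently large $p$, the infimum of $\Rmax$ over invariant estimators is strictly greater than $M_2$.
\end{pro}

\begin{proof}
Fix a large $p$. Put $\lambda=\Tr\mathbf{\Lambda}$, and let $h_J=\chi_{(J)}$ be the complete homogeneous symmetric polynomial of degree $J$. The coefficient of $\lambda^J$ in $e^\lambda L$ is a multiple of $h_J(x)$, and its mean under the central law is $1/J!$. So the law of $f$ is a Poisson$(\lambda)$ mixture of laws $P_J$, in which $L$ is replaced by a multiple of $h_J$.

Lemma~\ref{mono} and (\ref{dom})--(\ref{ibpf}) hold for each $P_J$. From now on $\tau_i$ and $e_j$ are computed from $h_J$, so that $\sum_i\tau_i=J$. Formula (\ref{risk1}) remains valid for the mixture with these $\tau_i$, because it is linear in $\tau$. Minimizing over $\psi$ for each $J$, we see that the risk of any invariant estimator is at least the Poisson average of
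\[
R_J=\E_J\sum_{i=1}^\ell\Bigl\{\tau_i-\frac{\varphi(\tau_i)}{x_i}\Bigr\},\qquad \varphi(t)=\frac{t^2}{N+t}.
\]
Since $\partial h_J/\partial x_i=h_{J-1}(x,x_i)$, we have $\tau_i/x_i\le\tau_1/x_1\le J/x_1$. In particular each $R_J$ is finite. It therefore suffices to show that $\liminf_{J\to\infty}J(R_J-M_2)>0$, since the Poisson average then exceeds $M_2$ for large $\lambda$.

Put
\[
g_j=y_j(1+y_j),\quad Y=\sum_jy_j,\quad V=\sum_jg_jA_j,\quad E=\sum_jg_je_j,\quad\theta=x_1(N+\tau_1)-\tau_1.
\]
The summand with $i=1$ equals $\theta-\theta^2/\{x_1(N+\tau_1)\}$. By (\ref{ibpf}) with $G_1=f_1$, we have $\E_J\theta=s+1+2\E_JX_1$.

For the other summands, (\ref{e}) reads $\tau_{1+j}=\bar\tau_j-g_je_j$, where $\bar\tau_j=y_j+g_jA_j$. As $\cD g=ab-kY$, identity (\ref{ibpy}) gives $k\E_JY=ab-\E_J(V+E)$. Moreover $0\le\varphi'(t)\le\min(1,2t/N)$, so
\[
\sum_j\frac{\varphi(\tau_{1+j})}{x_{1+j}}\le\sum_j\frac{g_j}{N+y_j}+W,\qquad
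W=\sum_j(1+y_j)^2A_j\min\Bigl(1,\frac{2\bar\tau_j}N\Bigr).
\]
The first sum on the right is nondecreasing in $y$, and $M_2=s+1+ab/k-\E_0\sum_jg_j/(N+y_j)$. Hence (\ref{dom}) yields
\[
R_J-M_2\ge\E_J\Bigl[2X_1+\frac{k-1}kV-\frac{k+1}kE-\frac{\theta^2}{x_1(N+\tau_1)}-W\Bigr].
\]
By Lemma~\ref{limits} in the Appendix,
\begin{equation}\label{second}
\liminf_{J\to\infty}J(R_J-M_2)\ge2ab+(k-1)\E_0\sum_jg_j-(s+1)^2-k-2\E_0\sum_jy_j(1+y_j)^2.
\end{equation}

For $\Theta_j=y_jg_j$ we have $\cD\Theta=sY+Y^2-k\sum_jy_j^2$, which has mean zero under $\pi$. With $\E_0Y^2\ge(ab/k)^2$, this gives
\[
k\,\E_0\sum_jg_j\ge\frac{ab(k+a)(k+b)}{k^2}.
\]
Also $\sum_jy_j^3\le\|\bD\|_{\rm op}^6\Tr\mathbf{W}^{-3}$ and $\E\|\bD\|_{\rm op}^6=O(p^3)$. So the last term of (\ref{second}) is $O(p)$ by (\ref{invmom}). Since $a=b\sim p$ and $k\sim(\rho-1)p$, the right side of (\ref{second}) is at least
\[
p^2\Bigl\{\Bigl(\frac\rho{\rho-1}\Bigr)^2-2+o(1)\Bigr\}.
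\]
This is positive for large $p$ when $\rho<2+\sqrt2$.
\end{proof}

\begin{remark}
The smallest constant that can replace $20$ in Theorem~\ref{main} thus lies between $1+\sqrt2$ and $20$. We have not determined it.
\end{remark}

\appendix
\section{Appendix}

Sections~\ref{a1} and~\ref{a2} complete the proof of Theorem~\ref{main}. Section~\ref{a3} supplies the limits used in Proposition~\ref{fail}.

\subsection{The mean of the largest central root}\label{a1}

\begin{lem}\label{edge}
For any integers $a>b\ge1$ and $k\ge3$, the mean of $y_1$ under $\pi_{a,b,k}$ is at most $\{2k(a+b)+4ab\}/(k^2-4)$.
\end{lem}

\begin{proof}
Let $\nu=a-b$. The variables $v_j=1/(1+y_j)$ have density proportional to $\Delta(v)^2\prod_jv_j^k(1-v_j)^\nu$. Put
\[
t=v_1,\qquad B=\sum_{j\ge2}\frac1{v_j-t},\qquad Q=\sum_{j\ge2}\frac{1-v_j}{(v_j-t)^2},\qquad \omega=\frac kt-k-\nu=ky_1-\nu.
\]
The derivative of the log density in $t$ is $\omega/(1-t)-2B$. We integrate by parts with four vector fields:
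\begin{itemize}
\item $(1-t)B$ in the coordinate $t$;
\item $(1-v_j)/(v_j-t)$ in the coordinates $v_j$, $j\ge2$;
\item $\omega$ in the coordinate $t$;
\item $(1-v_j)/t$ in all coordinates $v_j$.
\end{itemize}
There are no boundary terms, since $\nu\ge1$ and $k\ge3$. We obtain, in this order,
\begin{align*}
&\E[Q+\omega B-2(1-t)B^2]=0,\\
&\E\Bigl[2Q+\omega B-(1-t)B^2-\frac kt\sum_{j\ge2}\frac1{v_j}\Bigr]=0,\\
&\E[2\omega B]=\E\Bigl[\frac{\omega^2}{1-t}-\frac k{t^2}\Bigr],\\
&\E\Bigl[\frac kt\sum_{j\ge1}\frac1{v_j}\Bigr]=\E\Bigl[\frac{b(k+a)}t+\frac{1-t}{t^2}\Bigr].
\end{align*}
Eliminate $Q$ from the first two identities, and use
\[
3(1-t)B^2-\omega B\ge2\omega B-\frac{3\omega^2}{4(1-t)}.
\]
The last two identities then give
\[
\E\frac{\omega^2}{1-t}\le4\,\E\Bigl[\frac{b(k+a)}t+\frac{1-t}{t^2}\Bigr].
\]
In terms of $y_1$, after dropping the nonnegative term in $\nu^2$, this becomes
\[
\E\bigl[(1+y_1)\{(k^2-4)y_1-2k(a+b)-4ab\}\bigr]\le0.
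\]
The integrand is convex in $y_1$, so Jensen's inequality completes the proof.
\end{proof}

\subsection{Verification of the constants}\label{a2}

\begin{lem}\label{check}
If $n\ge p+20\ell$, the constants $(\ref{const})$ satisfy {\rm (i)--(iii)} of Proposition~$\ref{ub}$.
\end{lem}

\begin{proof}
We have $k\ge20b+21r$. In particular $k\ge20b+21$, $q\le1.05k$ and $N\le1.05N'$.

(i) By Lemma~\ref{edge} applied to $(a+1,b,k-1)$,
\[
\bar y\le2(s+1)\frac{k-1+2b}{k^2-2k-3}\le2(s+1)\frac{1.1k-3.1}{k^2-2k-3}\le\frac{2.2(s+1)}k=\eta.
\]

(ii) Put $\xi=\nu/b$. Since $qc=s+3\nu/4$, the condition reads
\[
q\mu\le4+\frac7{16}\cdot\frac{\xi^2}{1+\xi}.
\]
Expanding both sides shows that $(3+\eta)(1+\eta)\le\{3+6(s+2)/k\}(1+s/k)$. As $s+2=\nu+2(b+1)$, it follows that $k\mu\le3.6+0.3\xi$, and so $q\mu\le3.78+0.315\xi$. The condition now follows from $0.1225\xi^2-0.095\xi+0.22>0$.

(iii) Put $u=s/q$. Then $\eta\le2.31u+0.055$ and $c=1.75u-1.5b/q\ge1.75u-0.075$. Hence
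\[
\mu N\le1.05(3.055+2.31u)(1.055+2.31u)\le3.39+9.97u+5.61u^2,
\]
whereas $2(1+c)(2+c)\ge3.56+9.975u+6.125u^2$.
\end{proof}

\subsection{Limits for a strong signal of rank one}\label{a3}

\begin{lem}\label{limits}
Let $r=1$ and $n\ge p+3$, and use the notation in the proof of Proposition~$\ref{fail}$. As $J\to\infty$,
\begin{gather*}
J\E_JX_1\to ab,\qquad J\E_JV\to k\E_0\sum_jg_j,\qquad J\E_JE\to0,\\
J\E_J\frac{\theta^2}{x_1(N+\tau_1)}\to(s+1)^2+k,\qquad
\limsup J\E_JW\le2\E_0\sum_jy_j(1+y_j)^2.
\end{gather*}
\end{lem}

\begin{proof}
Given $f$, let $I$ be a sum of independent geometric variables on $\{0,1,\ldots\}$ with ratios $x_{1+j}/x_1$. Their means are $y_j(1+f_1)/(f_1-y_j)=\bar\tau_j$. We have
\[
h_J(x)=x_1^J\,\Pr(I\le J\mid f)\prod_j(1-x_{1+j}/x_1)^{-1},\qquad
\sum_j\tau_{1+j}=\E[I\mid I\le J,\,f].
\]

Let $y\sim\pi$ and $f_1=\Gamma_J/\Gamma$, where $\Gamma_J$ and $\Gamma$ are standard gamma variables of shapes $J+s+1$ and $k$, and all three are independent. By (\ref{dens}) and the formula for $h_J$, the law $P_J$ is this product law reweighted by
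\[
\Omega=\Pr(I\le J\mid f)\prod_j(1-y_j/f_1)_+\le1.
\]
Here $\Omega=0$ when $y_1\ge f_1$.

Under the product law, $J/f_1\to\Gamma$, $\Omega\to1$, $\bar\tau_j\to y_j$, $\tau_1/J\to1$ and $\theta\to N-\Gamma$, all in probability. Moreover
\[
J\Pr(I\le J\mid f)\,E\le J\,\E[I;\,I>J\mid f]\le\E[I^2;\,I>J\mid f]\to0
\]
in probability. Since $\E\Gamma=k\le N$ and $\E(N-\Gamma)^2=(s+1)^2+k$, the assertions follow once we have uniform integrability.

We claim that each of the five integrands, multiplied by $J\Omega$, is at most a constant times $(1+J/f_1)^3(1+Y)^2$. This bound is uniformly integrable, because $\E_0Y^2<\infty$ and the independent variable $J/f_1$ has bounded moments of every fixed order as $J\to\infty$.

For $X_1$, $V$ and $W$, the claim follows from $\Omega A_j\le1/f_1$. For the term in $\theta$, it follows from $|\theta|\le N+J/f_1$ and $\tau_1\ge J/\ell$. For $E$, put $\bar I=\sum_j\bar\tau_j$. If $y_1\le f_1/2$, then $\bar I\le2Y(1+1/f_1)$ and $\E[I^2\mid f]\le\bar I+2\bar I^2$. If $y_1>f_1/2$, then
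\[
J\Omega E\le J\Omega\bar I\le JY(1+1/f_1)\le2(J/f_1)Y^2(1+1/f_1).\qedhere
\]
\end{proof}

\end{document}
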